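# Proximity Without Convexity in Online Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that minimize a sum of expected losses from streaming data, subject to constraints between neighboring decisions. For convex losses and constraints, Koppel, Sadler, and Ribeiro proved $O(\sqrt T)$ regret and $O(T^{3/4})$ constraint violation. We replace convexity by a randomized form of Jensen's inequality. We show that this condition is necessary and sufficient for regret and violation to be sublinear uniformly over networks. In our algorithm each agent broadcasts one point per round, and no constraint qualification is needed. For scalar decisions under distance constraints, it attains $O(\sqrt T)$ regret against the *global* optimum and $O(\sqrt T\log T)$ violation. This holds for arbitrary nonconvex Lipschitz losses, on every graph, in polynomial time. The same rates in $T$ hold in every dimension for convex problems and for submodular problems. We also treat nonconvex source localization, where consensus constraints can be handled but positive tolerances provably cannot.

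## I. Introduction

In online multi-agent optimization with proximity constraints, each of $N$ agents learns its own decision from its own data, while each of $M$ links restricts the decisions at its two ends. Koppel, Sadler, and Ribeiro [1] introduced this model. Their Theorem 1 gives a stochastic saddle point method regret $O(\sqrt T)$ and cumulative violation $O(T^{3/4})$, provided all losses and constraints are convex. This excludes bounded robust losses, most nonlinear sensors, and the original form of the localization problem studied in [1].

Later work added delays [2], compression [3], and link failures [4], always under convexity. For a single learner with convex data, violation $O(\sqrt T\log T)$ is attainable without Slater's condition [5], [6]. Decentralized nonconvex methods usually seek stationary points [7], and those that seek global optima concern one common decision [8], [9]. To our knowledge, no regret bound against the global optimum is known for the model of [1] without convexity.

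In this paper we determine what can replace convexity. It suffices to have a rule that turns a distribution into a point, possibly using a shared random seed, and that obeys Jensen's inequality for the losses and constraints (Theorem 1). The existence of such rules is also necessary (Theorem 2). The table lists the consequences. Violations are counted without cancellation between rounds.

| Lipschitz losses on $\mathbb R^p$ | Constraints | Regret | Violation |
|---|---|---|---|
| convex | convex | $O(N\sqrt T)$ | $O(M\sqrt T\log T)$ |
| arbitrary, $p=1$ | distance, or any lattice | $O(N\sqrt T)$ | $O(M\sqrt T\log T)$ |
| submodular | lattice | $O(N\sqrt{pT})$ | $O(pM\sqrt T\log T)$ |
| arbitrary, fixed $p\ge2$ | consensus | $O(N\sqrt{pT\log T})$ | $\tilde O(MT^{1-1/p})$ |

Several ideas come from elsewhere. Lifting ordered nonconvex problems to convex ones is due to Ishikawa [10] and, for submodular functions, to Lovász and Bach [11]. Hazan and Kale [12] used such a lift online. Our rules are continuous, stable analogues of the symmetric polymorphisms that govern linear programming relaxations [13], [14] and anonymous distributed algorithms [15] for finite constraint problems. Our necessity proof adapts Yoshida's comparison of planted and random instances [16]. Our price update is a link-by-link version of the exponential potential in [5].

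Section II states the problem, and Section III develops the algorithm. Section IV contains the two main theorems. Sections V and VI apply them to field estimation and source localization, and Section VII concludes.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a connected network with $N$ agents and $M\ge1$ links. Two agents may share several links. Agent $i$ chooses $x_i$ in a compact set $\mathcal X\subset\mathbb R^p$ and has expected loss $F_i(x_i)=\mathbb E f_i(x_i,\theta_i)$.

A link $e=(i,j)$ has a proximity function $h_e$ and a tolerance $\gamma_e$, known to both ends. Put $g_e=h_e-\gamma_e$ and $\mathcal C_e=\{(a,b)\in\mathcal X^2:g_e(a,b)\le0\}$. We assume that
$$\min_{x\in\mathcal X^N}\ F(x)=\sum_iF_i(x_i)\quad\text{s.t.}\quad (x_i,x_j)\in\mathcal C_e\ \text{ for all }e=(i,j)\tag{1}$$
is feasible, and let $x^*$ be a global minimizer. Nothing in (1) is assumed convex.

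In round $t$, agent $i$ chooses $x_{i,t}$, observes $f_i(\cdot,\theta_{i,t})$, and exchanges messages once with its neighbors. The vectors $(\theta_{1,t},\dots,\theta_{N,t})$ are i.i.d. over time. In a *decentralized algorithm*, an agent initially knows only its identifier, its own links, the problem class, and $N,M,T$. Agents may use private coins and a shared seed. We measure
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[F(x_t)-F(x^*)],\qquad \mathrm{Vio}_T=\sum_{t=1}^T\sum_{e=(i,j)}\mathbb E[g_e(x_{i,t},x_{j,t})]_+ .$$
In [1] the positive part is taken after summing over time, which gives a smaller quantity.

**Example (Robust estimation of a random field).** Sensor $i$ measures a scalar field through a nonlinear response $\phi_i$ and caps the effect of outliers. Its loss is $f_i(x,\theta)=\min\{(\phi_i(x)-\theta)^2,c\}$, and neighbors require $|x_i-x_j|\le\gamma_e$. Gradient methods can have linear regret here. If all agents have the same noiseless loss and start at a common nonglobal local minimum, the iterates of [1] never move.

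## III. Algorithm Development

We relax (1) by letting each agent choose a distribution of decisions and each link a distribution of feasible pairs. Prices push the marginals of these distributions toward agreement. The method has three ingredients.

*A working set with features.* Fix $\mathcal Y\subseteq\mathcal X$ and a rounding map $\iota:\mathcal X\to\mathcal Y$. Either $\mathcal Y$ is finite, or $\mathcal Y=\mathcal X$ and $\iota$ is the identity. Fix a continuous map $\psi$ from $\mathcal Y$ to a Euclidean space, with image of diameter at most 1. Write $\Psi(a,b)=(\psi(a),\psi(b))$. The *menu* of link $e$ is $\mathcal Y_e=\{(\iota(a),\iota(b)):(a,b)\in\mathcal C_e\}$.

*A learner at each agent.* Given a price $a$ and a scale $b$, it proposes a point of $\mathcal Y$ for the loss $f_i(\cdot,\theta)+\langle a,\psi(\cdot)\rangle$. Its quality is a constant $\kappa\ge1$, defined in Assumption 2.

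*A rule $A$.* It maps a probability measure $\mu$ to a random point $A(\mu)\in\mathcal X$. Different evaluations of $A$ use the same seed and independent private coins. This randomness is independent of the data and the learners.

Each link stores a weight $w_e$ and a vector $q_e=(q_{e,i},q_{e,j})$. In every round agent $i$ gives its learner
$$a_i=\sum_{e\ni i}w_eq_{e,i},\qquad b_i=1+B\sum_{e\ni i}w_e,\tag{2}$$
and obtains a proposal $y_i$. Link $e$ then computes
$$v_e\in\arg\max_{v\in\mathcal Y_e}\langle q_e,\Psi(v)\rangle,\qquad q_e\leftarrow q_e+\Psi(y_i,y_j)-\Psi(v_e),\tag{3}$$
with ties broken in a fixed way. Finally,
$$\text{if }\|q_e\|>B,\ \text{ set } q_e\leftarrow0\text{ and }w_e\leftarrow2w_e.\tag{4}$$

> **Algorithm 1.** For $n=1,2,4,\dots$, run an epoch of $n$ rounds.
> 1. Restart the learners. Set $B=8\kappa\sqrt n$, $q_e=0$, and $w_e=w^0:=N/(32\kappa M\sqrt n)$.
> 2. In each round perform (2)–(4), and pass the observed losses to the learners.
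> 3. Let $\mu_i$ be the empirical measure of agent $i$'s $n$ proposals. Agent $i$ plays $A(\mu_i)$ throughout the next epoch.
>
> The decisions in round 1 are arbitrary.

**Proposition 1.** *Algorithm 1 can be run with each agent broadcasting one point of $\mathcal Y$ to its neighbors per round.*

*Proof.* Both ends of $e$ keep a copy of $(q_e,w_e)$. Updates (3) and (4) depend only on this copy and on $y_i,y_j$, so the copies stay equal. ∎

**Example (Robust estimation of a random field).** Let $\mathcal X$ be the cube $\mathcal Q_p=[0,p^{-1/2}]^p$, which has diameter 1. For an integer $m$, let $\mathcal Y$ be the grid of spacing $\ell=1/(m\sqrt p)$, and let $\iota$ round each coordinate down. Use the threshold features
$$\psi(y)=(pm)^{-1/2}\big(\mathbf 1\{y^k\ge j\ell\}\big)_{1\le k\le p,\ 1\le j\le m}.\tag{5}$$
The *quantile rule* draws one shared uniform $U\in(0,1)$ and returns the $U$-quantile of each coordinate of $\mu$. For $p=1$, every sensor sorts its proposals, and all sensors play the proposal of the same random rank.

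**Remark 1.** Step (3) optimizes over one link's menu, whereas [1] evaluates a constraint gradient. In the nonconvex cases the learners also evaluate the observed loss at several points. Both operations are local.

## IV. Convergence Analysis

We use three assumptions. The constants in the first can be arranged by rescaling.

**Assumption 1 (Lipschitz continuity).** The diameter of $\mathcal X$ is at most 1. Each $f_i(\cdot,\theta)$ is $G_i(\theta)$-Lipschitz with $\mathbb E G_i^2\le1$. Each $g_e$ is 1-Lipschitz in each argument.

Thus $F_i$ varies by at most 1 on $\mathcal X$, and $[g_e]_+\le2$.

**Assumption 2 (Learners).** Let prices $a_\tau$ and nondecreasing scales $b_\tau\ge1+\|a_\tau\|$ be determined by the past. For every $n$ and $y\in\mathcal Y$, the proposals of agent $i$ satisfy
$$\mathbb E\sum_{\tau=1}^n\big[F_i(y_\tau)-F_i(y)+\langle a_\tau,\psi(y_\tau)-\psi(y)\rangle\big]\le\kappa\sqrt n\,\mathbb E b_n.\tag{6}$$

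For a measure $\pi$ on $\mathcal Y^2$ with marginals $\pi_1,\pi_2$, define the discrepancy
$$D(\mu,\nu,\pi)=\Big(\big\|\textstyle\int\psi\,d(\mu-\pi_1)\big\|^2+\big\|\int\psi\,d(\nu-\pi_2)\big\|^2\Big)^{1/2}.$$

**Assumption 3 (Rule).** There are $\delta,\varepsilon\ge0$ and $\Lambda\ge1$ with the following properties. First, $\|\iota(x)-x\|\le\delta$ for all $x$. Second, for all $i,e,n$, all empirical measures $\mu,\nu$ of $n$ points of $\mathcal Y$, and every empirical measure $\pi$ of $n$ points of $\mathcal Y_e$,
$$\mathbb E F_i(A(\mu))\le\int F_i\,d\mu+\delta,\qquad \mathbb E[g_e(A(\mu),A(\nu))]_+\le\varepsilon+\Lambda D(\mu,\nu,\pi).\tag{7}$$

Assumption 3 takes the place of convexity. The next lemma shows that Assumption 2 can always be met. Recall that $f$ is *submodular* if $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Every function of one variable is submodular.

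**Lemma 1.** *Under Assumption 1, learners satisfying (6) exist in each of these cases.*

*(a) $\mathcal Y$ is finite with $|\mathcal Y|\ge2$. Then $\kappa=2\sqrt{\ln|\mathcal Y|}$.*

*(b) $\mathcal Y=\mathcal X$ and all $f_i(\cdot,\theta)$ are convex, and $\psi(x)=x$. Then $\kappa=1$.*

*(c) $\mathcal Y$ and $\psi$ are as in (5), and all $f_i(\cdot,\theta)$ are submodular. Then $\kappa=\sqrt p$.*

*Proof.* See Appendix A. ∎

The second lemma shows that one epoch approximately solves the relaxed problem. Let $\pi_e$ be the empirical measure of the pairs $v_e$ chosen in the epoch, and put $x_i^\circ=\iota(x_i^*)$.

**Lemma 2.** *Under Assumptions 1 and 2, an epoch of length $n$ satisfies*
$$\sum_i\mathbb E\int F_i\,d\mu_i\le F(x^\circ)+\frac{2\kappa N}{\sqrt n},\qquad \sum_{e=(i,j)}\mathbb E D(\mu_i,\mu_j,\pi_e)\le\frac{5\kappa M(8+\log_2n)}{\sqrt n}.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, in every round $t$,*
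$$\mathbb E F(x_t)-F(x^*)\le N\Big(2\delta+\frac{4\kappa}{\sqrt t}\Big),\qquad \sum_e\mathbb E[g_e(x_{i,t},x_{j,t})]_+\le M\Big(\varepsilon+\frac{10\Lambda\kappa(8+\log_2t)}{\sqrt t}\Big).\tag{8}$$
*Consequently,*
$$\mathrm{Reg}_T\le N\big(2\delta T+8\kappa\sqrt T\big),\qquad \mathrm{Vio}_T\le M\big(\varepsilon T+20\Lambda\kappa\sqrt T\,(8+\log_2T)\big).\tag{9}$$

*Proof.* For $t=1$, the left sides of (8) are at most $N$ and $2M$, so (8) holds. For $t\ge2$ we have $x_{i,t}=A(\mu_i)$, where $\mu_i$ comes from an epoch of length $n\in(t/4,t/2]$. Condition on that epoch, apply (7), and then apply Lemma 2. This gives
$$\mathbb E F(x_t)\le F(x^\circ)+N\delta+\frac{2\kappa N}{\sqrt n},\qquad \sum_e\mathbb E[g_e(x_{i,t},x_{j,t})]_+\le M\varepsilon+\frac{5\Lambda\kappa M(8+\log_2n)}{\sqrt n}.$$
Since $F(x^\circ)\le F(x^*)+N\delta$ and $n^{-1/2}<2t^{-1/2}$, we obtain (8). Summing with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ gives (9). ∎

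The setting of [1] is the case in which the rule is the mean.

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal X$, the losses, and the sets $\mathcal C_e$ be convex. Then Algorithm 1 achieves $\mathrm{Reg}_T\le8N\sqrt T$ and $\mathrm{Vio}_T\le29M\sqrt T(8+\log_2T)$.*

*Proof.* Use Lemma 1(b), and let $A(\mu)$ be the mean of $\mu$. Jensen's inequality gives the first part of (7) with $\delta=0$. The mean of $\pi$ lies in $\mathcal C_e$, so Lipschitz continuity gives the second part with $\varepsilon=0$ and $\Lambda=\sqrt2$. ∎

Per agent and per link, the bounds (9) do not depend on the network. This uniformity is what requires structure, since on one fixed network the agents could pool all their data and search exhaustively. We now characterize when uniform guarantees exist.

A *class* is a pair $(\mathcal F,\mathcal H)$ of the following kind.

- $\mathcal F$ is a set of 1-Lipschitz functions on $\mathcal X$. It contains $0$ and is closed under convex combinations.
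- $\mathcal H$ is a nonempty set of functions $g$ on $\mathcal X^2$ that are 1-Lipschitz in each argument and have $\min g\le0$. Tolerances may be raised: $g-\gamma\in\mathcal H$ whenever $g\in\mathcal H$ and $\gamma\ge0$.

An instance of the class is a feasible problem (1), on any network, that satisfies Assumption 1 and has $F_i\in\mathcal F$ and $g_e\in\mathcal H$.

**Theorem 2.** *For every class, the following are equivalent.*

*(i) For each $\varepsilon>0$, there are a horizon $T$ and a decentralized algorithm with $\mathrm{Reg}_T\le\varepsilon NT$ and $\mathrm{Vio}_T\le\varepsilon MT$ on all instances. Message size and computation are unrestricted.*

*(ii) For each $\varepsilon>0$, there is $\Lambda\ge1$ such that every finite family $\mathcal M$ of finitely supported probability measures on $\mathcal X$ admits a rule with*
$$\mathbb E f(A(\mu))\le\int f\,d\mu+\varepsilon,\qquad \mathbb E[g(A(\mu),A(\nu))]_+\le\Lambda\int[g]_+\,d\pi+\varepsilon\tag{10}$$
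*for all $f\in\mathcal F$, $g\in\mathcal H$, $\mu,\nu\in\mathcal M$, and all couplings $\pi$ of $\mu$ and $\nu$.*

*(iii) For each $\varepsilon>0$, Algorithm 1 with a suitable finite working set and rule achieves the bounds in (i) for all $T\ge T_0$, where $T_0$ depends only on $\varepsilon$ and the class.*

*Proof.* See Appendix C. ∎

Theorem 2 is qualitative. Rates come from Theorem 1 once an explicit rule is known, as in the next two sections.

## V. Random Field Estimation

Call $\mathcal C_e$ a *lattice* if it is closed under $\wedge$ and $\vee$ in $\mathbb R^{2p}$. The constraint $\|x_i-x_j\|_\infty\le\gamma_e$ defines a lattice. For $p=1$ this includes the quadratic proximity constraint of [1]. Nonconvex constraints such as $x_j\le\phi(x_i)$, with $\phi$ increasing, also define lattices.

**Corollary 2.** *Let Assumption 1 hold with $\mathcal X=\mathcal Q_p$. Suppose every $\mathcal C_e$ is a lattice and every $f_i(\cdot,\theta)$ is submodular. With the features (5), $m=\lceil\sqrt T\rceil$, and the quantile rule,*
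$$\mathrm{Reg}_T\le10N\sqrt{pT},\qquad \mathrm{Vio}_T\le29\,pM\sqrt T\,(8+\log_2T).$$
*For $p=1$ this holds for arbitrary Lipschitz losses.*

*Proof.* Take a list of $n$ vectors. Run the fixed comparison sequence of bubble sort, replacing each compared pair $(a,b)$ by $(a\wedge b,a\vee b)$. This sorts all coordinates simultaneously. The quantile rule returns entry $\lceil nU\rceil$ of the sorted list.

No replacement increases the sum of a submodular function over the list. Hence $\mathbb E F_i(A(\mu))\le\int F_i\,d\mu$. Rounding moves a point by at most $1/m$, so we may take $\delta=1/m$.

Rounding down commutes with $\wedge$ and $\vee$, so $\mathcal Y_e$ is a lattice. Sorting a list of its elements therefore stays within it. Thus $(A(\pi_1),A(\pi_2))\in\mathcal Y_e$, and $g_e\le2/m$ at this pair.

Let $P_{kj}$ and $P'_{kj}$ be the masses that $\mu$ and $\pi_1$ give to $\{y^k\ge j\ell\}$. The two quantiles of coordinate $k$ lie on different sides of this threshold with probability $|P_{kj}-P'_{kj}|$. By Cauchy–Schwarz,
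$$\mathbb E\|A(\mu)-A(\pi_1)\|\le\ell\|P-P'\|_1\le\sqrt p\,\big\|\textstyle\int\psi\,d(\mu-\pi_1)\big\|.\tag{11}$$
The same holds for $\nu$ and $\pi_2$. So (7) holds with $\varepsilon=2/m$ and $\Lambda=\sqrt{2p}$. Apply Theorem 1 with Lemma 1(c). ∎

For $p=1$ the computation is polynomial. A learner step is a clipped isotonic regression in $\mathbb R^m$, and (3) searches at most $(m+1)^2$ pairs. The example of Section II thus has the same order of regret as a convex problem, on every graph.

## VI. Source Localization

A sensor at $l_i$ receives noisy ranges $r_{i,t}$ to a source and has the nonconvex loss $(\|x-l_i\|-r_{i,t})^2$. In [1] this problem is replaced by a convex approximation. Here we allow arbitrary losses satisfying Assumption 1 on $\mathcal X=\mathcal Q_p$, with $p\ge2$.

### A. Consensus Constraints

**Corollary 3.** *If $g_e(a,b)=\|a-b\|$ on every link and $T\ge2$, then Algorithm 1 achieves*
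$$\mathrm{Reg}_T=O\big(N\sqrt{pT\log T}\big),\qquad \mathrm{Vio}_T=O_p\big(MT^{1-1/p}\log^{5/2}T\big)$$
*with messages of $O(p\log T)$ bits.*

*Proof.* Let $J=\lceil\frac12\log_2T\rceil$. At level $k$, divide the cube into $2^{kp}$ dyadic cells of diameter $2^{-k}$. Let $\iota$ map each level-$J$ cell to its center, and let $\mathcal Y$ be the set of centers. Let $\psi(y)$ be $(2J)^{-1/2}$ times the vector of indicators of all cells of levels $1,\dots,J$. Lemma 1(a) gives $\kappa=O(\sqrt{pJ})$.

The rule is hierarchical correlated sampling [17], [18]. For every cell $Q$, the seed contains an independent sequence of uniform pairs $(c,U)$, where $c$ is a child of $Q$ and $U\in(0,1)$. Starting from the cube, move from $Q$ to the first listed child with $U\le\mu(c)/\mu(Q)$. The output has law $\mu$, so $\delta=2^{-J}$ suffices.

The descents for $\mu$ and $\nu$ both reach $Q$ with probability at most $\min\{\mu(Q),\nu(Q)\}$. They then separate only if the first pair accepted by either is rejected by the other. So they separate at $Q$ with probability at most
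$$\min\{\mu(Q),\nu(Q)\}\sum_c\Big|\frac{\mu(c)}{\mu(Q)}-\frac{\nu(c)}{\nu(Q)}\Big|\le2\sum_c|\mu(c)-\nu(c)|.$$

Let $d_k$ be the vector of differences $\mu(c)-\nu(c)$ over level-$k$ cells. The menu is diagonal, so $\pi_1=\pi_2$, and therefore $\sum_k\|d_k\|_2^2\le4JD(\mu,\nu,\pi)^2$. For $k_0=\lceil p^{-1}\log_2T\rceil\le J$, the inequality $\|d_k\|_1\le2^{kp/2}\|d_k\|_2$ gives
$$\mathbb E\|A(\mu)-A(\nu)\|\le2^{-k_0}+4\sum_{k\le k_0}2^{-k}\|d_k\|_1\le2^{-k_0}+8J\,2^{k_0(p/2-1)}D(\mu,\nu,\pi).$$
This is the second part of (7), and Theorem 1 gives the result. ∎

In the plane both bounds are $\tilde O(\sqrt T)$. Local computation is polynomial in $T$ for fixed $p$. The exponent $1-1/p$ cannot be improved with short messages.

**Proposition 2.** *Suppose two agents under a consensus constraint exchange at most $S\ge1$ bits in total. Then some deterministic 1-Lipschitz losses force $\mathrm{Reg}_T+\mathrm{Vio}_T\ge c_pTS^{-1/p}$, where $c_p>0$ depends only on $p$.*

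*Proof.* Take $m^p$ grid points of spacing $\ell=1/(m\sqrt p)$. Give agent $i$ a subset $Z_i$ of them and the loss $F_i(x)=\min\{\operatorname{dist}(x,Z_i),\ell/4\}$. Suppose that $\mathrm{Reg}_T+\mathrm{Vio}_T\le\ell T/12$ for all such inputs.

If $Z_1$ and $Z_2$ intersect, then $F(x^*)=0$. By Markov's inequality, a uniformly random round has $F(x_t)+\|x_{1,t}-x_{2,t}\|<\ell/4$ with probability at least $2/3$. In that event the point of $Z_1$ nearest to $x_{1,t}$ lies in $Z_2$. The agents can check this membership with $O(p\log m)$ more bits, and the check never succeeds on disjoint sets.

Deciding disjointness of subsets of an $m^p$-element set with error at most $1/3$ needs $\Omega(m^p)$ bits, even with shared randomness [19]. Taking $m=\lceil C_pS^{1/p}\rceil$ with $C_p$ large gives a contradiction. ∎

### B. Positive Tolerances

Without convexity, proximity is strictly harder than consensus.

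**Proposition 3.** *Let $p\ge2$, and allow all 1-Lipschitz losses and all constraints $\|x_i-x_j\|\le\gamma_e$. There is $\varepsilon_0>0$ such that, for every $T$ and every decentralized algorithm, some feasible instance has $\mathrm{Reg}_T>\varepsilon_0NT$ or $\mathrm{Vio}_T>\varepsilon_0MT$.*

*Proof.* Let $c_0,\dots,c_5\in\mathcal X$ be the vertices of a regular hexagon with side $R$. For $k=0,1,2$, let $\mu_k$ be uniform on $\{c_k,c_{k+3}\}$, and let $f_k$ be the distance to this pair. Put $g(a,b)=\|a-b\|-R$. Any two of the three measures have a coupling supported on adjacent vertices, where $g=0$.

Among any three distinct vertices, two are at distance at least $\sqrt3R$. Hence all $x_0,x_1,x_2\in\mathcal X$ satisfy
$$\sum_kf_k(x_k)+\sum_{k<l}[g(x_k,x_l)]_+\ge(\sqrt3-1)R.$$
With $x_k=A(\mu_k)$, condition (10) would bound the expectation of the left side by $6\varepsilon$. So (ii) of Theorem 2 fails, and therefore (i) fails. ∎

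## VII. Conclusion

We extended the guarantee of [1] from convex problems to problems that admit a randomized Jensen rule. We also showed that no weaker condition gives sublinear regret and violation uniformly over networks. For scalar fields, convexity of the losses can be dropped entirely at no cost in the order of regret. Under Euclidean proximity constraints in higher dimensions, it cannot. We do not claim that the violation rates in Corollaries 1 and 2 are optimal.

## Appendix A: Proof of Lemma 1

We use two standard pathwise bounds for nonincreasing step sizes $\eta_\tau$ [20].

- Exponential weights on a finite set $\mathcal Y$, with loss vectors $L_\tau$, has regret at most $\ln|\mathcal Y|/\eta_n+\frac12\sum_\tau\eta_\tau\|L_\tau\|_\infty^2$.
- Projected subgradient descent on a convex set of diameter at most 1, with subgradients $s_\tau$, has regret at most $1/(2\eta_n)+\frac12\sum_\tau\eta_\tau\|s_\tau\|^2$.

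Each proposal is independent of the current sample, so taking expectations turns $f_i$ into $F_i$.

(a) Draw $y_\tau$ from the exponential weights distribution. After subtracting a constant, the loss has sup norm at most $G_i(\theta)+\|a_\tau\|$. Its conditional second moment is at most $b_\tau^2$. The step $\eta_\tau=\sqrt{\ln|\mathcal Y|}/(b_\tau\sqrt n)$ gives expected regret at most $\frac32\sqrt{n\ln|\mathcal Y|}\,\mathbb E b_n$.

(b) If the subgradients have conditional second moment at most $\kappa^2b_\tau^2$, then descent with $\eta_\tau=1/(\kappa b_\tau\sqrt n)$ gives (6). Here this holds with $\kappa=1$.

(c) Let $\mathcal Z$ consist of the vectors $z=P/\sqrt{pm}$ with $1\ge P_{k1}\ge\dots\ge P_{km}\ge0$ for each $k$. It is convex and has diameter 1. For uniform $U\in(0,1)$, define $y(z,U)\in\mathcal Y$ by $y^k=\ell\,\#\{j:P_{kj}\ge U\}$. Then $\mathbb E_U\psi(y(z,U))=z$.

The Lovász extension $\bar f(z,\theta)=\mathbb E_Uf_i(y(z,U),\theta)$ of a submodular function is convex [11]. It satisfies $\bar f(\psi(y),\theta)=f_i(y,\theta)$. It is $\sqrt p\,G_i(\theta)$-Lipschitz by the calculation in (11). Run descent on $\bar f(z,\theta)+\langle a_\tau,z\rangle$ over $\mathcal Z$, and propose $y(z_\tau,U_\tau)$ with a fresh private $U_\tau$. The argument in (b) applies with $\kappa=\sqrt p$. ∎

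## Appendix B: Proof of Lemma 2

Consider one round, with $q_e,w_e$ denoting the values at its start. Rule (4) ensures $\|q_e\|\le B$, so the prices and scales (2) meet the conditions of Assumption 2.

Put $z_e=\Psi(y_i,y_j)-\Psi(v_e)$, so that $\|z_e\|^2\le2$. Since $(x_i^\circ,x_j^\circ)\in\mathcal Y_e$, the choice of $v_e$ gives
$$\sum_i\langle a_i,\psi(y_i)-\psi(x_i^\circ)\rangle\ge\sum_ew_e\langle q_e,z_e\rangle\ge\sum_ew_e\Big(\frac{\|q_e+z_e\|^2-\|q_e\|^2}{2}-1\Big).\tag{12}$$

Suppose link $e$ is reset $R_e$ times, so its final weight is $\bar w_e=2^{R_e}w^0$. The squared norms in (12) telescope between resets. A stretch with weight $w$ that ends in a reset contributes at least $wB^2/2$, and the last stretch contributes at least zero. Over the epoch, the terms of link $e$ therefore sum to at least
$$\tfrac12B^2(\bar w_e-w^0)-n\bar w_e.$$

Now sum (6) over the agents with comparators $x_i^\circ$, and use $\sum_ib_{i,n}\le N+2B\sum_e\bar w_e$. Since $B^2/2-n-2\kappa\sqrt nB\ge15\kappa^2n$, we get
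$$\mathbb E\sum_{\tau=1}^n[F(y_\tau)-F(x^\circ)]+15\kappa^2n\sum_e\mathbb E\bar w_e\le\kappa N\sqrt n+\tfrac12B^2Mw^0=2\kappa N\sqrt n.\tag{13}$$
Dropping the weights and dividing by $n$ proves the first claim.

The first sum in (13) is at least $-Nn$. Substituting the value of $w^0$ gives
$$\frac1M\sum_e\mathbb E\,2^{R_e}\le\frac{32}{15}\Big(2+\frac{\sqrt n}{\kappa}\Big)\le8\sqrt n.$$
By Jensen's inequality, $M^{-1}\sum_e\mathbb E(R_e+1)\le4+\frac12\log_2n$.

Finally, $nD(\mu_i,\mu_j,\pi_e)=\|\sum_\tau z_{e,\tau}\|$. This sum consists of the $R_e$ discarded values of $q_e$ and its final value. Each has norm at most $B+\sqrt2\le10\kappa\sqrt n$. The second claim follows. ∎

## Appendix C: Proof of Theorem 2

Statement (iii) implies (i) directly.

**(ii) implies (iii).** Given $\varepsilon$, take $\Lambda$ from (ii). Let $\mathcal Y$ be a finite net of radius $\rho=\varepsilon/(2\Lambda)$, and let $\iota$ map to a nearest net point. Let $\psi(y)$ be the basis vector indexed by $y$, divided by $\sqrt2$. For each $n$, take the rule that (ii) provides for the finite family of $n$-point empirical measures on $\mathcal Y$.

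On a menu we have $g_e\le2\rho$. Glue $\pi$ to maximal couplings of $(\mu,\pi_1)$ and of $(\nu,\pi_2)$. This gives a coupling $\pi'$ of $\mu$ and $\nu$ with
$$\int[g_e]_+\,d\pi'\le2\rho+\tfrac12\|\mu-\pi_1\|_1+\tfrac12\|\nu-\pi_2\|_1\le2\rho+\sqrt{|\mathcal Y|}\,D(\mu,\nu,\pi).$$
So Assumption 3 holds with parameters $(\varepsilon,\,2\varepsilon,\,\Lambda\sqrt{|\mathcal Y|})$. Theorem 1 and Lemma 1(a) give the bounds in (i), with $3\varepsilon$ in place of $\varepsilon$, for all large $T$.

**(i) implies (ii).** Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/13$. Choose a finite $\eta$-net $Z\subseteq\mathcal X$ and an integer $\Delta\ge3$ with $\Delta>4\eta^{-2}\ln|Z|$. Take $T$ and an algorithm from (i) with accuracy $\eta$. Set
$$\Gamma=4(\Delta+3)^{T+1},\qquad\Lambda=2\Gamma\Delta/\eta^2.$$
Suppose that some finite family $\mathcal M$ has no rule satisfying (10). We derive a contradiction.

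*Step 1: a certificate.* Given its seed, a rule is a tuple $\sigma=(\sigma_\mu)_{\mu\in\mathcal M}$ of probability measures on $\mathcal X$. Rules are thus probability measures on a compact space, and they form a weakly compact convex set. Each inequality in (10) is a closed affine condition. Hence finitely many of them are already inconsistent.

Separation in finite dimensions now gives loss tests $(f_k,\lambda_k)$ with $\lambda_k\in\mathcal M$, link tests $(g_l,\pi_l)$ whose marginals $\mu_l,\nu_l$ lie in $\mathcal M$, and positive weights $\alpha_k,\beta_l$ of total sum 1. For every $\sigma$ they satisfy
$$\sum_k\alpha_k\int f_k\,d(\sigma_{\lambda_k}-\lambda_k)+\sum_l\beta_l\iint[g_l]_+\,d\sigma_{\mu_l}\,d\sigma_{\nu_l}>\varepsilon+\Lambda\xi,\tag{14}$$
where $\xi=\sum_l\beta_l\int[g_l]_+\,d\pi_l$. The left side is at most 2, so $\xi\le2/\Lambda$.

*Step 2: two random networks.* Define
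$$c(\mu)=\sum_{k:\lambda_k=\mu}\alpha_k+\sum_{l:\mu_l=\mu}\beta_l+\sum_{l:\nu_l=\mu}\beta_l,$$
and discard measures with $c(\mu)=0$. Let $n\to\infty$ with everything above fixed.

Create $\lceil nc(\mu)\rceil$ agents of type $\mu$. Give each the deterministic loss $f_\mu=\sum_{k:\lambda_k=\mu}\alpha_kf_k/c(\mu)$, which belongs to $\mathcal F$. For each $l$, create $\lfloor\Delta n\beta_l\rfloor$ test links with constraint function $g_l-\eta$. Place them independently in one of two ways.

- In the *null* network, a link joins a uniform pair of distinct agents of types $\mu_l$ and $\nu_l$.
- In the *planted* network, agents of type $\mu$ have hidden labels in $\mathcal X$, with $nc(\mu)\mu(y)+O(1)$ agents labeled $y$ for each $y$ in the support of $\mu$. A link draws $(y,y')\sim\pi_l$ and joins a uniform pair of distinct agents with the required types and these labels.

In both networks, add a uniformly random spanning path with a vacuous constraint $g-2$, for some $g\in\mathcal H$. Assign identifiers by an independent uniform permutation. Both networks are connected and have the same sizes $N\le2n+O(1)$ and $M\le2\Delta n$.

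Writing $\mu(i)$ for the type of agent $i$, define the score
$$S(x)=\frac1n\sum_i\Big(f_{\mu(i)}(x_i)-\int f_{\mu(i)}\,d\mu(i)\Big)+\frac1{\Delta n}\sum_l\ \sum_{(i,j)\text{ of test }l}[g_l(x_i,x_j)]_+ .$$
The algorithm's local instructions can be run on any network, feasible or not, after extending them arbitrarily where undefined. Let $\bar S=T^{-1}\sum_t\mathbb E S(x_t)$.

*Step 3: the null score is large.* Fix $x$, and apply (14) to the empirical measures of its entries within each type. This gives $\mathbb E S(x)\ge\varepsilon-o(1)$, uniformly in $x$. By Hoeffding's inequality, $S(x)$ falls more than $\eta$ below its mean with probability at most $e^{-\eta^2\Delta n/2}$.

The choice of $\Delta$ permits a union bound over $Z^N$. Rounding to $Z^N$ changes $S$ by at most $4\eta+o(1)$. So, with probability tending to one, $\min_xS(x)\ge\varepsilon-5\eta-o(1)$. Since $S$ is bounded,
$$\bar S_{\rm null}\ge\varepsilon-5\eta-o(1).\tag{15}$$

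*Step 4: the networks look alike locally.* In both networks, the first end of a given link of test $l$ lands on a given agent of type $\mu_l$ with probability $(1+o(1))/(nc(\mu_l))$. In the planted network this holds for every label $y$, because the probability $\mu_l(y)$ of drawing that label cancels its frequency. The same holds at the second end.

Explore a neighborhood of fixed radius around a uniform agent of a given type, or around a link of a given test. With probability tending to one, no cycle is met. At an agent of type $\mu$, the numbers of new test links converge to independent Poisson variables, with mean $\Delta\beta_l/c(\mu)$ for each end of test $l$ at $\mu$. New path neighbors have types in proportion to $c(\cdot)$.

None of these laws depends on the labels. With labels erased, the neighborhoods in the two networks therefore have total variation distance $o(1)$. Each term of $S(x_t)$ is bounded and depends only on such a neighborhood and on the algorithm's randomness. Hence
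$$\bar S_{\rm planted}=\bar S_{\rm null}+o(1).\tag{16}$$

*Step 5: the planted score is small.* Call a test link *bad* if its labels have $g_l(y,y')>\eta$. The expected number of bad links is at most $\Delta n\xi/\eta$. Repair the network by making their constraints vacuous, keeping the definition of $S$ unchanged.

The repair affects only agents within distance $T$ of a bad link, and the links touching those agents. Whatever the labels, each explored agent has at most $\Delta+2+o(1)$ new links in expectation. So one bad link affects at most $\Gamma$ terms of $S$ in expectation. Each term changes by at most $1/n$. Thus
$$|\bar S_{\rm planted}-\bar S_{\rm repaired}|\le\Gamma\Delta\xi/\eta\le\eta.\tag{17}$$

The hidden labeling is feasible in the repaired network, so the guarantee in (i) applies. The parts of $\bar S_{\rm repaired}$ are bounded as follows.

- The agent terms contribute at most $\eta N/n+o(1)\le2\eta+o(1)$, by the regret bound and comparison with the hidden labeling.
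- The links that are not bad contribute at most $\eta M/(\Delta n)+\eta\le3\eta$, since $[g_l]_+\le[g_l-\eta]_++\eta$.
- The bad links contribute at most $2\xi/\eta\le\eta$.

So $\bar S_{\rm repaired}\le6\eta+o(1)$. Together with (15)–(17), this gives $\varepsilon\le12\eta$, contradicting $\eta=\varepsilon/13$. ∎
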